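# Sell (Almost) Everything: How Many Goods Must a PAC Equilibrium Burn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for learning PAC equilibria in additive and submodular Fisher markets rely on *burning* goods: pricing them at infinity and leaving them unsold. We ask how many goods have to be burnt. With $n$ players, $k$ goods and arbitrary monotone valuations, the worst-case answer for an $\varepsilon$-PAC equilibrium is $\Theta(\sqrt{nk\log(1/\varepsilon)})$ once $k$ is large. This bound is attained from samples alone, and a polynomial-time learner comes within a factor $O(\sqrt{\log(1/\varepsilon)})$ of it. It cannot be improved even when all players share a known submodular valuation. More structured markets need far less burning. For fixed accuracy and confidence, the optimal learner burns $\Theta(n\log k)$ goods under gross substitutes valuations and $\Theta(n\log n)$ goods under additive valuations.

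## 1 Introduction

How much of a market has to be thrown away to make the rest stable? With indivisible goods, market-clearing equilibria may fail to exist, and finding one is harder still when valuations are seen only on sampled bundles. PAC equilibria (Jha & Zick, 2020) relax the stability requirement: a random bundle should rarely be one that some player can afford and prefers to her own.

Viswanathan, Lev, Patel and Zick (2020) learn such outcomes for four valuation classes. Their algorithms for unit-demand and single-minded markets sell every good. Their algorithms for additive and submodular markets remove each remaining violation by *burning* a good. Their experiments on additive markets point to burning as the main cause of lost welfare, but they do not bound the number of burnt goods. It is therefore unclear whether burning is an artifact of these algorithms, and whether a learner can always sell all but a vanishing fraction of the goods.

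This paper has two main results.

- We give learners that burn $o(k)$ goods as the number of goods $k$ grows, for all monotone valuations, all budgets and all distributions.
- We prove matching lower bounds. They show that some burning is unavoidable, and that it occurs at three different rates.

| Valuations | Burning that suffices | Burning that may be necessary |
|---|---|---|
| Additive | $O(\frac n\varepsilon\log\frac n\delta)$ | $\Omega(n\log n)$, for any learner |
| Gross substitutes | $O(\frac n\varepsilon\log\frac{nk}\delta)$ | $\Omega(n\log\frac kn)$, for any learner |
| Submodular, or any monotone | $O\big(\sqrt{nk\log\frac1\varepsilon}\big)$ | $\Omega\big(\sqrt{nk\log\frac1\varepsilon}\big)$, even with full information |

Here $\delta$ is the failure probability, and $k$ is large in terms of the other parameters. The lower bounds hold whenever $\varepsilon\le 1/8$ and the budgets are within a factor of two of one another.

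#### Paper Structure

Section 3 reduces the problem to a combinatorial one about the samples. We then treat *additive* (Section 4), *gross substitutes* (Section 5) and *submodular* (Section 6) markets, giving in each case a learner followed by a lower bound.

### 1.1 Related Work

The closest work is that of Viswanathan et al. (2020), whose model we use and who list gross substitutes as an open direction. Jha and Zick (2020) obtain consistent outcomes with Euclidean clearing error at most $k/2$ from the theorem of Budish (2011). These outcomes perturb the budgets and may allocate a good more than once. Even without over-allocation, it is the *squared* error that counts unsold goods, so neither result gives a sublinear bound on burning. Babaioff, Nisan and Talgam-Cohen (2019) show that a market-clearing equilibrium can fail to exist with two players, five goods and generic budgets.

In fair division, leaving fewer than $n$ goods unallocated guarantees envy-freeness up to any good (Chaudhury, Kavitha, Mehlhorn & Sgouritsa, 2021). Quantile shares compare a player's bundle with a random one, as we do, but under a fixed product distribution (Babichenko, Feldman, Holzman & Narayan, 2024; Jain, Mizgerd & Ravichandran, 2026).

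Our sharp bound combines approximately stable committees (Jiang, Munagala & Wang, 2020) with the matching theorem of Haxell (1995), which Asadpour, Feige and Saberi (2012) applied to max-min allocation. Lemma 5.1 is a gross substitutes counterpart of matroid sampling (Karger, 1998).

## 2 Model and Preliminaries

A market has players $N=\{1,\dots,n\}$ with $n\ge2$, a set $G$ of $k$ goods, and budgets $b_1\ge\dots\ge b_n>0$. All results apply in particular to distinct budgets. We call budgets *comparable* if $b_1\le 2b_n$. Each valuation $v_i:2^G\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$. For a vector $y$ indexed by goods, write $y(S)=\sum_{g\in S}y_g$.

An *outcome* consists of disjoint bundles $A_1,\dots,A_n$ and prices $p\in[0,\infty]^G$ with $p(A_i)\le b_i$. Its *loss* under a distribution $\mathcal D$ on bundles is
$$\Pr_{S\sim\mathcal D}\big[\exists i:\ v_i(S)>v_i(A_i)\text{ and }p(S)\le b_i\big].$$
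The outcome is an *$\varepsilon$-PAC equilibrium* if its loss is less than $\varepsilon$. A good is *burnt* if it belongs to no $A_i$. Raising the price of such a good to infinity never increases the loss.

A learner sees the budgets, $m$ independent samples from $\mathcal D$, and every player's value for each sample. Samples are counted with multiplicity. Throughout, $\varepsilon,\delta\in(0,1/2]$, and our learners use
$$m=\Big\lceil\frac{16}{\varepsilon}\Big(k+n\ln\frac{3n}{\varepsilon}+\ln\frac2\delta\Big)\Big\rceil$$
samples. In our lower bounds, learners may randomize, know $\mathcal D$ and draw any number of samples.

### 2.1 Tools

We use four known results. The first is stated for unit weights.

**Theorem 2.1** (Jiang et al., 2020). *Suppose that $n$ voters have complete, transitive preferences over subsets of $G$, and that each weakly prefers a set to any of its subsets. For every $B>0$ there is a set $T$ with $|T|\le B$ such that every set $T'$ is strictly preferred to $T$ by at most $32n|T'|/B$ voters.*

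**Theorem 2.2** (Haxell, 1995). *Let $\mathcal P_i$, for $i\in N'$, be families of nonempty sets of size at most $s$. Suppose that for every nonempty $I\subseteq N'$, any set meeting all members of $\bigcup_{i\in I}\mathcal P_i$ has more than $(2s-1)(|I|-1)$ elements. Then there are pairwise disjoint sets $A_i\in\mathcal P_i$, for $i\in N'$.*

**Theorem 2.3** (Moser & Tardos, 2010). *Consider $M$ events determined by independent variables. Suppose that each has probability at most $\pi$ and shares a variable with at most $D$ events, itself included. If $e\pi D\le1$, resampling finds an assignment avoiding all the events in $O(M)$ expected steps.*

The *gross substitutes* valuations form a subclass of the submodular ones, and include additive valuations and matroid rank functions. Beyond these standard facts we need only the following.

**Theorem 2.4** (Ausubel & Milgrom, 2002). *If $v$ is gross substitutes, then $V(p)=\max_{Y\subseteq G}(v(Y)-p(Y))$ is submodular on nonnegative price vectors. That is, $V(p\wedge p')+V(p\vee p')\le V(p)+V(p')$, where the minimum and maximum are coordinatewise.*

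## 3 Computing PAC Equilibria

Each of our algorithms chooses a set $T$ of goods to burn and disjoint bundles $A_i\subseteq G\setminus T$. We complete this choice to an outcome by pricing $T$ at infinity, pricing all other goods at zero, and giving any leftovers to player 1. One may then raise prices until every nonempty bundle exhausts its owner's budget, without increasing the loss.

A sample is *live* if it contains no burnt good. It is *blocking* if it is live and $v_i(S)>v_i(A_i)$ for some $i$. The choice $(T,A_1,\dots,A_n)$ is *nearly consistent* if at most $\varepsilon m/4$ samples are blocking. The next lemma is a variant of the consistency theorem of Jha and Zick (2020).

**Lemma 3.1.** *With probability at least $1-\delta/2$ over the samples, every nearly consistent choice completes to an $\varepsilon$-PAC equilibrium.*

*Proof.* For fixed $T$ and $i$, the families $E_i(\theta)=\{S:S\cap T=\emptyset,\ v_i(S)>\theta\}$ form a finite chain. For each integer $0\le j\le 2n/\varepsilon$, retain the smallest member, if there is one, whose probability lies in $[\frac{j\varepsilon}{2n},\frac{(j+1)\varepsilon}{2n})$. Every member contains a retained one whose probability is smaller by less than $\varepsilon/(2n)$.

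Thus every union $\bigcup_iE_i(\theta_i)$ of probability at least $\varepsilon$ contains a union of retained families of probability at least $\varepsilon/2$. Over all $T$, there are at most $2^k(3n/\varepsilon)^n$ unions of the latter kind. By a Chernoff bound, each contains at most $\varepsilon m/4$ samples with probability at most $e^{-\varepsilon m/16}$. These probabilities sum to at most $\delta/2$.

Finally, by monotonicity, every bundle contributing to the loss of the completed outcome lies in $\bigcup_iE_i(v_i(A_i))$. ∎

We select goods to burn by two standard greedy rules.

**Lemma 3.2.**

*(a) Repeatedly burning a good that lies in more than $d$ live samples stops after at most $m/d$ steps.*

*(b) Let $y\ge0$ satisfy $y(G)\le W$, and let $\mathcal C$ be a list of bundles, each with $y(S)\ge1$. For any $x>0$, one can greedily find at most $\lceil Wx\rceil$ goods in the support of $y$ that together meet all but $e^{-x}|\mathcal C|$ members of $\mathcal C$.*

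*Proof.* In (a), each step removes more than $d$ live samples. In (b), averaging with weights $y$ shows that some good in the support lies in at least a $1/W$ fraction of the members not yet met. ∎

The lower bounds must also rule out a clever use of finite prices. The next lemma does so by counting the money in the market.

**Lemma 3.3.** *Suppose that budgets are comparable, and fix a list of bundles in which each good appears at most twice. If an outcome burns $\beta$ goods, then for every $\ell\ge1$, all but at most $2\beta+4n\ell$ bundles in the list cost at most $b_n/\ell$.*

*Proof.* At most $2\beta$ bundles contain a burnt good. The sold goods cost at most $\sum_ib_i\le2nb_n$ in total, so the prices of the remaining bundles sum to at most $4nb_n$. ∎

**Example 3.1.** Let the goods be the edges of the complete graph $K_q$. A *star* is the set of edges at a vertex, and $\mathcal D$ is uniform over the $q$ stars. Two players with comparable budgets value a bundle at 1 if it contains a star, and at 0 otherwise. Any two stars intersect, so one player has value 0. By Lemma 3.3 the loss is at least $1-(2\beta+8)/q$. A small loss therefore requires burning $\Omega(\sqrt k)$ goods.

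## 4 Additive Markets

Our first learner burns popular goods and distributes the rest at random. It never estimates the value of an individual good.

> **Algorithm 1** (with parameter $\Lambda\ge1$). Let $w=\lfloor\varepsilon m/(4n)\rfloor$.
>
> 1. While some good lies in more than $w/\Lambda$ live samples, burn it.
> 2. If at most $nw$ samples are live, return empty bundles.
> 3. For $i=1,\dots,n$, let $\mathcal W_i$ consist of player $i$'s $w$ favorite live samples among those not taken by earlier players. Let $\theta_i$ be her least value for a member of $\mathcal W_i$, and let $x_{ig}$ be the fraction of members of $\mathcal W_i$ containing $g$.
> 4. Independently assign each good $g$ to at most one player, choosing player $i$ with probability $\Lambda x_{ig}$.

Step 4 is well defined. The lists $\mathcal W_i$ use different samples, so Step 1 gives $\sum_ix_{ig}\le1/\Lambda$.

**Lemma 4.1.** *Algorithm 1 burns at most $8n\Lambda/\varepsilon$ goods. Its output is nearly consistent if it stops in Step 2, or if $v_i(A_i)\ge\theta_i$ for all $i$.*

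*Proof.* The first claim follows from Lemma 3.2(a), since $w\ge\varepsilon m/(8n)$. For the second, a live sample with $v_i(S)>\theta_i$ belongs to one of $\mathcal W_1,\dots,\mathcal W_i$. So in either case at most $nw\le\varepsilon m/4$ samples are blocking. ∎

**Theorem 4.2.** *For additive valuations, Algorithm 1 with $\Lambda=2+2\ln(2n/\delta)$ burns $O(\frac n\varepsilon\log\frac n\delta)$ goods and yields an $\varepsilon$-PAC equilibrium with probability at least $1-\delta$.*

*Proof.* Fix a player $i$ with $\theta_i>0$, and let $a_g=\min\{1,v_i(\{g\})/\theta_i\}$. Every $S\in\mathcal W_i$ has $a(S)\ge1$, so $\sum_ga_gx_{ig}\ge1$. Using $1-e^{-t}\ge t/2$ on $[0,1]$,
$$\Pr[v_i(A_i)<\theta_i]\le\Pr[a(A_i)<1]\le e\prod_g\big(1-\Lambda x_{ig}(1-e^{-a_g})\big)\le e^{1-\Lambda/2}=\frac\delta{2n}.$$
Take a union bound over the players, and apply Lemmas 4.1 and 3.1. ∎

This bound does not depend on $k$, and its dependence on $n$ is optimal.

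**Theorem 4.3.** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large, let $k\ge n^3$, and fix comparable budgets. For every learner there is an additive instance on which, with probability at least $9/10$, the output has loss at least $1/2$ or burns more than $cn\log n$ goods.*

(Proof in Appendix A.)

## 5 Gross Substitutes Markets

For a general submodular valuation, Step 4 gives player $i$ expected value at least $(1-e^{-\Lambda})\theta_i$. That is not enough, since an arbitrarily small shortfall can make many samples blocking. We show that under gross substitutes there is usually no shortfall at all.

**Lemma 5.1.** *Let $v$ be monotone and gross substitutes, and let $\mathcal W$ be a nonempty list of bundles, each of value at least $\theta$. Let $x_g$ be the fraction of members of $\mathcal W$ containing $g$. If $R$ contains each good $g$ independently with probability $\Lambda x_g\le1$, then*
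$$\Pr[v(R)<\theta]\le4k\,e^{-\Lambda/2}.$$

*Proof.* Put $\tau=\Lambda/2$. Let $R_1$ and $R_2$ be independent sets, each containing every good $g$ independently with probability $1-e^{-\tau x_g}$. Then $R$ stochastically dominates $R_1\cup R_2$. By symmetry, it suffices to bound by $2ke^{-\tau}$ the probability of
$$F=\{v(R_1\cup R_2)<\theta\ \text{ and }\ v(R_2)\le v(R_1)\}.$$

Condition on $R_1$. We may assume that $\Delta=\theta-v(R_1)$ is positive. Let $H=\{g:v(R_1\cup\{g\})\ge\theta\}$. If every member of $\mathcal W$ meets $H$, then $x(H)\ge1$. Since $F$ requires $R_2\cap H=\emptyset$, it then has probability at most $e^{-\tau}$.

Otherwise, some member of $\mathcal W$ avoids $H$. Define the monotone function
$$u(Y)=\max_{X\subseteq G\setminus H}\big(v(Y\cup X)-2\Delta|X|\big).$$
Then $u(\emptyset)\ge\theta-2\Delta k$, and $u(S)\ge\theta$ for all $S\in\mathcal W$.

The function $u$ is submodular. Indeed, $u(Y)=V(p^Y)$, where $p^Y$ equals $0$ on $Y$, equals $v(G)+1$ on $H\setminus Y$, and equals $2\Delta$ elsewhere. Since $p^{Y\cup Y'}=p^Y\wedge p^{Y'}$ and $p^{Y\cap Y'}=p^Y\vee p^{Y'}$, Theorem 2.4 applies. Hence $h=\min\{u,\theta\}$ is also monotone and submodular.

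We now use the Poisson clock argument of Calinescu, Chekuri, Pál and Vondrák (2007). Let each good $g$ arrive at rate $x_g$, let $Y_t$ be the set of goods that have arrived by time $t$, and put $\phi(t)=\theta-\mathbb E\,h(Y_t)$. By submodularity,
$$-\phi'(t)=\mathbb E\sum_gx_g\big(h(Y_t\cup\{g\})-h(Y_t)\big)\ge\mathbb E\,\frac1{|\mathcal W|}\sum_{S\in\mathcal W}\big(h(Y_t\cup S)-h(Y_t)\big)=\phi(t).$$
Since $R_2$ is distributed as $Y_\tau$,
$$\mathbb E[\theta-h(R_2)]\le2\Delta k\,e^{-\tau}.\tag{1}$$

Suppose that $F$ occurs. Every good outside $H$ adds less than $\Delta$ to $R_1$, and hence to any superset of $R_1$. So every nonempty $X\subseteq G\setminus H$ satisfies
$$v(R_2\cup X)-2\Delta|X|\le v(R_1\cup R_2)+\Delta|X|-2\Delta|X|<\theta-\Delta.$$
For $X=\emptyset$ we have $v(R_2)\le v(R_1)=\theta-\Delta$. Thus $F$ implies $\theta-h(R_2)\ge\Delta$. By (1) and Markov's inequality, this has probability at most $2ke^{-\tau}$. ∎

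**Theorem 5.2.** *For gross substitutes valuations, Algorithm 1 with $\Lambda=2\ln(8nk/\delta)$ burns $O(\frac n\varepsilon\log\frac{nk}\delta)$ goods and yields an $\varepsilon$-PAC equilibrium with probability at least $1-\delta$.*

*Proof.* Lemma 5.1 gives $\Pr[v_i(A_i)<\theta_i]\le\delta/(2n)$ for each $i$. Apply Lemmas 4.1 and 3.1. ∎

Here the dependence on $k$ cannot be removed, even for two players.

**Theorem 5.3.** *There is a constant $c>0$ with the following property. Let $k/n$ be sufficiently large, and fix comparable budgets. For every learner there is an instance with matroid rank valuations on which, with probability at least $9/10$, the output has loss at least $1/4$ or burns more than $cn\log(k/n)$ goods.*

*Proof.* Let $q$ be the largest integer with $3n\,4^qq^2\le k$. Then $q=\Theta(\log(k/n))$, and we may assume $q\ge96$. Form $h=\lfloor n/2\rfloor$ pairs of players. Associate with each pair $r=3\cdot4^q$ separate $q\times q$ grids, whose cells are goods. Any extra goods are worthless, and an unpaired player has the zero valuation.

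For each pair and each $a\in\{1,\dots,q\}$, form the bundle consisting of row $a$ and column $a$ in all of that pair's grids. Let $\mathcal D$ be uniform over these $hq$ bundles. Each good lies in at most two of them.

In each grid, independently, start at the top left cell and move down or right by fair coin flips until leaving the grid. If the path leaves through the bottom, mark the cells from which it moved down. Otherwise, mark the cells from which it moved right. The marks meet every row or every column.

Both players of a pair value a bundle by the number of their grids in which it contains a marked cell. This is a partition matroid rank function. Every bundle in the support of $\mathcal D$ is worth $r$ to its own pair and $0$ to everyone else. The learner's output is therefore independent of the marks.

Fix this output, a pair, and one of its grids. Consider the path that moves down at cells owned by the pair's first player, and right at all other cells. This path is drawn with probability at least $4^{-q}$. When it is, the first player owns either all the marked cells or none, so one of the two players has value less than $r$.

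Both players therefore have value $r$ with probability at most $(1-4^{-q})^r<1/20$. By Markov's inequality, with probability at least $9/10$, at least half of the pairs contain a player of value less than $r$. Then at least $hq/2$ bundles in the support are strictly preferred by some player to her own.

If at most $hq/16$ goods are burnt, Lemma 3.3 shows that all but $hq/8+4n\le hq/4$ bundles are affordable to everyone. The loss is then at least $1/4$. Averaging over the marks gives a fixed instance. ∎

## 6 Submodular Markets

The upper bounds in this section use only monotonicity. Put $L=\ln(12/\varepsilon)$. Both algorithms begin by removing large samples and popular goods.

> **Trim**$(s,d)$.
>
> 1. Apply Lemma 3.2(b), with $y\equiv1/s$ and $x=L$, to the samples with more than $s$ goods. Burn the goods it selects.
> 2. While some good lies in more than $d$ live samples, burn it.
> 3. Return the list $\mathcal F$ of live samples with at most $s$ goods, together with $\emptyset$.

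By Lemma 3.2, Trim burns at most $\lceil kL/s\rceil+m/d$ goods. Afterwards at most $\varepsilon m/12$ live samples lie outside $\mathcal F$, and each good lies in at most $d$ members of $\mathcal F$.

### 6.1 An Optimal Bound

For $T\subseteq G$, let
$$f_i(T)=\max\{v_i(S):S\in\mathcal F,\ S\cap T=\emptyset\}$$
be the value of player $i$'s best option if $T$ is burnt. We choose $T$ by an election in which voter $i$ wants $f_i(T)$ to be *small*. These preferences satisfy the hypothesis of Theorem 2.1. Stability then says that no group's best remaining options can all be destroyed cheaply, which is the condition in Theorem 2.2.

> **Algorithm 2.** Let $s=\lceil\sqrt{kL/n}\rceil$, $B=96ns$, $r=96n\ln(2m)$ and $d=\varepsilon m/(12nr)$.
>
> 1. Let $\mathcal F=\mathrm{Trim}(s,d)$.
> 2. Find a set $T$ with $|T|\le B$ as in Theorem 2.1, and put $\theta_i=f_i(T)$.
> 3. Set $A_i=\emptyset$ if $\theta_i=0$. For the other players, choose disjoint bundles $A_i\in\mathcal P_i=\{S\in\mathcal F:v_i(S)\ge\theta_i,\ |S\cap T|\le r\}$.
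> 4. Burn $T\setminus U$, where $U=\bigcup_iA_i$.

**Theorem 6.1.** *For monotone valuations, Algorithm 2 yields an $\varepsilon$-PAC equilibrium with probability at least $1-\delta$. The number of goods it burns is*
$$O\Big(\sqrt{nk\log(1/\varepsilon)}+\frac{n^2\log m}{\varepsilon}\Big).$$

*Proof.* We first show that Step 3 is possible. Apply Lemma 3.2(b) to the members of $\mathcal F$ with $|S\cap T|>r$, using weight $1/r$ on each good of $T$ and $x=\ln(2m)$. This gives a set $Z$ of at most $(B/r)\ln(2m)=s$ goods that misses at most $m/(2m)<1$ of them. So $Z$ meets them all.

Let $I$ be a nonempty set of players with $\theta_i>0$, and suppose that $C$ meets every member of $\bigcup_{i\in I}\mathcal P_i$. For each $i\in I$, the set $C\cup Z$ meets every $S\in\mathcal F$ with $v_i(S)\ge\theta_i$. Hence $f_i(C\cup Z)<f_i(T)$. By the choice of $T$,
$$|I|\le\frac{32n(|C|+s)}{B}=\frac{|C|+s}{3s}.$$
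Thus $|C|\ge2s|I|$, and Theorem 2.2 supplies the bundles.

Next, consider a blocking sample $S\in\mathcal F$. It has $v_i(S)>f_i(T)$ for some $i$, so it meets $T$. Since it is live, it meets $T\cap U$. As $|T\cap U|\le nr$, there are at most $nrd=\varepsilon m/12$ such samples. At most $\varepsilon m/12$ further blocking samples lie outside $\mathcal F$, so Lemma 3.1 applies.

The number of burnt goods is at most $\lceil kL/s\rceil+12nr/\varepsilon+96ns$, which gives the stated bound. ∎

### 6.2 A Polynomial-Time Algorithm

Steps 2 and 3 of Algorithm 2 use exhaustive search. We can replace them by multiplicative weights (see Arora, Hazan & Kale, 2012), run on virtual prices. As in the rounding of Jiang et al. (2020), each player's target is a quantile of the resulting lottery.

> **Algorithm 3.** Let $s=\lceil\sqrt{k/n}\rceil$, $B=144ns$, $d=\varepsilon m/(1152n)$ and $Q=4\lceil B\ln(2k)\rceil$.
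>
> 1. Let $\mathcal F=\mathrm{Trim}(s,d)$.
> 2. In rounds $t=1,\dots,Q$, set $y^t_g$ proportional to $(1+1/n)^{\ell_g}$, with $y^t(G)=B$. Here $\ell_g$ counts the earlier picks containing $g$. Each player $i$ picks her favorite $S_{it}\in\mathcal F$ subject to $y^t(S_{it})\le1$.
> 3. Let $\bar y$ be the average of the vectors $y^t$. Each player keeps her $Q/2$ most valuable picks, and $\theta_i$ is the least of their values. Of these, she retains the $Q/4$ cheapest under $\bar y$.
> 4. Choose disjoint bundles $A_i$ from the players' retained picks, and put $U=\bigcup_iA_i$.
> 5. Apply Lemma 3.2(b) to the samples with $\bar y(S\setminus U)\ge1/4$, using weights $4\bar y$ on $G\setminus U$ and $x=L$. Burn the goods it selects.

**Theorem 6.2.** *For monotone valuations, Algorithm 3 runs in expected polynomial time, burns $O(\sqrt{nk}\log(1/\varepsilon)+n/\varepsilon)$ goods, and yields an $\varepsilon$-PAC equilibrium with probability at least $1-\delta$.*

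*Proof.* We first bound how often a good is picked. For $0\le a\le n$ we have $(1+1/n)^a\le1+2a/n$. Since $\sum_iy^t(S_{it})\le n$, the potential $\sum_g(1+1/n)^{\ell_g}$ grows by a factor of at most $1+2/B$ in each round. Its final value is therefore at most $ke^{2Q/B}\le e^{3Q/B}$. Using $\ln(1+1/n)\ge1/(2n)$, the final counts satisfy
$$\ell_g\le6nQ/B.\tag{2}$$

For Step 4, let each player choose uniformly among her $b=Q/4$ retained picks. By (2), each pick meets at most $6nsQ/B=b/6$ others. For each two intersecting retained picks of different players, consider the event that both are chosen. It has probability $b^{-2}$ and shares a variable with at most $b^2/3$ such events. Theorem 2.3 therefore finds disjoint bundles in expected polynomial time.

Player $i$ has $Q/4$ picks that cost at least as much as $A_i$ under $\bar y$. Hence, by (2),
$$\bar y(U)\le\frac4Q\sum_{i,t}\bar y(S_{it})=\frac4Q\sum_g\bar y_g\ell_g\le24n.$$
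It follows that at most $4d\,\bar y(U)\le\varepsilon m/12$ members of $\mathcal F$ have $\bar y(S\cap U)>1/4$.

Now let $S\in\mathcal F$ be blocking, so that $v_i(S)>\theta_i$ for some $i$. In at least $Q/2$ rounds, player $i$ picked a bundle of value at most $\theta_i$. In those rounds $y^t(S)>1$, so $\bar y(S)>1/2$. Thus either $\bar y(S\cap U)>1/4$, or $S$ is one of the at most $\varepsilon m/12$ samples that Step 5 targets and misses. Including those outside $\mathcal F$, at most $\varepsilon m/4$ samples are blocking, and Lemma 3.1 applies.

The number of burnt goods is at most $\lceil kL/s\rceil+1152n/\varepsilon+\lceil4BL\rceil$. ∎

### 6.3 Tightness

The next bound concerns existence, so it holds even when the valuations and the distribution are known.

**Theorem 6.3.** *Let $\varepsilon\le1/8$ and $k\ge2^{14}n$. There are a distribution and a monotone submodular valuation, shared by all players, such that for any comparable budgets every $\varepsilon$-PAC equilibrium burns*
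$$\Omega\big(\min\{k,\sqrt{nk\log(1/\varepsilon)}\}\big)$$
*goods.*

*Proof.* Put
$$\ell=\min\Big\{\lfloor\log_8(1/\varepsilon)\rfloor,\Big\lfloor\frac k{2^{14}n}\Big\rfloor\Big\}\ge1,\qquad q=\Big\lfloor\sqrt{\frac k{n\ell}}\Big\rfloor\ge128.$$
Form $n-1$ groups of $2\ell-1$ blocks, each block being the edge set of a separate copy of $K_q$. This uses at most $n\ell q^2\le k$ goods. A *target* is obtained by choosing a group, then $\ell$ of its blocks, then one star in each chosen block, and taking the union of these stars. Let $\mathcal D$ make all these choices uniformly at random.

Let $\psi(S)=|S|+k+1$ if $S$ contains a target, and $\psi(S)=|S|$ otherwise. Strictly monotone preferences have submodular representations (Babaioff et al., 2019), and here we can take $v(S)=1-2^{-\psi(S)}$. Indeed, adding a new good to $S$ raises $v$ by an amount between $2^{-\psi(S)-1}$ and $2^{-\psi(S)}$. Since $\psi(S')\ge\psi(S)+1$ whenever $S'\supsetneq S$, marginal values are nonincreasing.

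Two targets from the same group share a block, and so they intersect. Hence in any outcome some player holds no target. She strictly prefers every target to her bundle.

There are $M=(n-1)(2\ell-1)q\ge n\ell q/2$ stars. Suppose that at most $M/32$ goods are burnt, and call a star *cheap* if it costs at most $b_n/\ell$. By Lemma 3.3, at most $M/16+4n\ell\le M/8$ stars are not cheap. So in at least half of the groups, at least three quarters of the stars are cheap. Each such group has at least $\ell$ blocks in which at least half of the stars are cheap.

A random target therefore consists of cheap stars with probability at least
$$\frac12\binom{2\ell-1}{\ell}^{-1}2^{-\ell}\ge8^{-\ell}\ge\varepsilon.$$
Every player can afford such a target, so the loss is at least $\varepsilon$. Consequently, every $\varepsilon$-PAC equilibrium burns more than $M/32\ge\sqrt{nk\ell}/128$ goods. ∎

Taking $\varepsilon$ exponentially small shows that exact equilibria may have to burn a constant fraction of the goods. The PAC relaxation is thus what makes sublinear burning possible.

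**Corollary 6.4.** *Let $\varepsilon\le1/8$ and $k\ge(n/\varepsilon)^4$, and fix comparable budgets. In the worst case over distributions and valuations, the least number of goods burnt by an $\varepsilon$-PAC equilibrium is $\Theta(\sqrt{nk\log(1/\varepsilon)})$, with absolute constants. This holds both for monotone submodular valuations and for arbitrary monotone valuations.*

*Proof.* Theorem 6.3 gives the lower bound. For the upper bound, apply Theorem 6.1 with $\delta=1/2$. In this range $\log m=O(\log k)$, and $n^2\log k/\varepsilon=O(\sqrt{nk})$. ∎

## 7 Conclusions and Future Work

Burning cannot be avoided when learning market equilibria, but it can be confined to a vanishing fraction of the goods. As $k$ grows, the amount needed stays bounded for additive valuations, grows logarithmically for gross substitutes, and grows as $\sqrt k$ for submodular valuations. These guarantees concern the number of goods sold, and we make no claim about welfare.

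Several questions remain. The bounds for additive and gross substitutes markets are tight only for fixed $\varepsilon$ and $\delta$. Their lower bounds rely on hidden valuations, so less burning may suffice with full information. For general valuations, we do not know whether the factor $\sqrt{\log(1/\varepsilon)}$ lost by Algorithm 3 can be recovered in polynomial time, or whether its additive term $n/\varepsilon$ is needed when budgets are distinct.

## References

- Arora, S., Hazan, E., & Kale, S. (2012). The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8.
- Asadpour, A., Feige, U., & Saberi, A. (2012). Santa Claus meets hypergraph matchings. *ACM Transactions on Algorithms*, 8(3).
- Ausubel, L. M., & Milgrom, P. R. (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics*, 1(1).
- Babaioff, M., Nisan, N., & Talgam-Cohen, I. (2019). Competitive equilibrium with generic budgets: Beyond additive. arXiv:1911.09992.
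- Babichenko, Y., Feldman, M., Holzman, R., & Narayan, V. V. (2024). Fair division via quantile shares. *STOC*.
- Budish, E. (2011). The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119(6).
- Calinescu, G., Chekuri, C., Pál, M., & Vondrák, J. (2007). Maximizing a submodular set function subject to a matroid constraint. *IPCO*.
- Chaudhury, B. R., Kavitha, T., Mehlhorn, K., & Sgouritsa, A. (2021). A little charity guarantees almost envy-freeness. *SIAM Journal on Computing*, 50(4).
- Haxell, P. E. (1995). A condition for matchability in hypergraphs. *Graphs and Combinatorics*, 11.
- Jain, V., Mizgerd, C., & Ravichandran, S. (2026). Thinned quantile shares are universally feasible. arXiv:2605.04300.
- Jha, T., & Zick, Y. (2020). A learning framework for distribution-based game-theoretic solution concepts. *EC*. arXiv:1903.08322.
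- Jiang, Z., Munagala, K., & Wang, K. (2020). Approximately stable committee selection. *STOC*. arXiv:1910.14008.
- Karger, D. R. (1998). Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82.
- Moser, R. A., & Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2).
- Viswanathan, V., Lev, O., Patel, N., & Zick, Y. (2020). The price is (probably) right: Learning market equilibria from samples. arXiv:2012.14838.

## Appendix A. Missing Proofs from Section 4

*Proof of Theorem 4.3.* Let $q=2\lfloor n\ln n/812\rfloor$. Use the edges of $K_q$ as goods, with any extra goods worthless, and let $\mathcal D$ be uniform over the stars. For each player $i$, independently draw a uniformly random perfect matching $M_i$, and set $v_i(S)=|S\cap M_i|$. Every star has value 1, so the learner's output is independent of the matchings.

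We claim that for any disjoint edge sets $A_1,\dots,A_n$, at least $n/8$ players satisfy
$$\Pr[M_i\cap A_i=\emptyset]\ge e^{-203q/n}\ge n^{-1/2}.\tag{3}$$
Given this claim, some player has value 0 with probability at least $1-(1-n^{-1/2})^{n/8}\ge9/10$. If at most $q/8$ goods are burnt, Lemma 3.3 shows that she can afford all but $q/4+4n\le q/2$ stars, so the loss is at least $1/2$. Averaging over the matchings then proves the theorem.

**Choosing the players.** Call player $i$ *light* if $|A_i|\le q^2/n$. More than $n/2$ players are light. For a light player, let $H_i$ be the set of vertices incident to more than $q/8$ edges of $A_i$. Then $|H_i|\le h$, where $h=16q/n\le\ln n$. For $u\in H_i$, let $c_{iu}$ be the number of edges at $u$ outside $A_i$.

There are at most $8q$ such pairs $(i,u)$. Sort them so that their values $c_{iu}$ are $c_1\le c_2\le\cdots$. We show that $c_j\ge j/32$ whenever $j>n/4$.

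This is immediate if $c_j\ge q/4$. Otherwise, in each of the first $j$ pairs the player owns a majority of the edges at the vertex, so these $j$ vertices are distinct. At least $j(j-h)/2$ edges join two of these vertices that are paired with different players. Each such edge is counted by $c_{iu}$ at one or both of its ends. Hence $jc_j\ge j(j-h)/2$, which gives $c_j\ge j/32$.

Discard the players appearing in pairs with index $j\le n/4$. More than $n/4$ light players remain, and all their pairs have $c_{iu}\ge n/128\ge4h$. Summing over these pairs,
$$\sum\ln\frac{2q}{c_{iu}}\le\sum_{j=1}^{8q}\ln\frac{64q}j\le8q(1+\ln8)\le25q.$$
So at least $n/8$ of the remaining players have $\sum_{u\in H_i}\ln(2q/c_{iu})\le200q/n$. We prove (3) for each of them.

**Avoiding $A_i$ at $H_i$.** Reveal the partners of the vertices of $H_i$ one at a time. Call a partner *good* if it lies outside $H_i$ and the resulting edge is outside $A_i$. If all earlier partners were good, then $u$ has at least $c_{iu}-2h\ge c_{iu}/2$ good partners available, out of fewer than $q$. So all partners are good with probability at least $e^{-200q/n}$.

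**Avoiding the rest of $A_i$.** Condition on any good choice of these partners. The rest of $M_i$ is a uniformly random perfect matching on at least $q-2h$ vertices, each incident to at most $q/8$ edges of $A_i$. List the edges of $A_i$ among these vertices in any order.

Consider a matching that contains a listed edge $ab$ and avoids all earlier listed edges. Choose a vertex $a'\notin\{a,b\}$, with partner $b'$, such that $aa',bb'\notin A_i$. There are at least $q-2h-2-q/4\ge q/2$ choices. Replacing $ab$ and $a'b'$ by $aa'$ and $bb'$ gives a matching that still avoids the earlier edges. Both $a'$ and the original matching can be recovered from it.

So, conditioned on avoiding the earlier edges, the matching contains $ab$ with probability at most $2/q$. It therefore avoids the whole list with probability at least $(1-2/q)^{q^2/n}\ge e^{-3q/n}$. Multiplying the two estimates gives (3). ∎
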